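\documentclass[11pt,a4paper,reqno]{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert#1\Vert}

\begin{document}

\title[Improved estimation by a change of scale]
{Improved estimation for a family of exponential distributions:
a proof by change of scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a simple proof of the theorem of Kologrivova and Pchelintsev on
shrinkage estimation in Hudson's exponential family. One substitution
$z=ty$ in a double integral yields both the exact risk formula and the
finiteness of the inverse moment in it, for every dimension $d\geq2$.
The shrinkage function is never differentiated. Examples and a numerical
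check are included.

\bigskip
\noindent Keywords: exponential family, shrinkage estimator, quadratic
risk, Hardy's inequality

\bigskip
\noindent AMS Subject Classification: 62F10, 62C15
\end{abstract}
\maketitle

\section{Introduction}

Suppose that we observe $X=(X_1,\dots,X_d)$, whose independent components
take values in an open interval $J$ and have densities
\begin{equation}\label{den}
 f_{\theta_i}(x)=\exp\{\theta_i b(x)-\psi(\theta_i)\}k(x)\,,
 \quad x\in J\,.
\end{equation}
The parameter $\theta=(\theta_1,\dots,\theta_d)$ ranges over a bounded set
$\Theta\subset\R^d$. We work in Hudson's class \cite{Hudson}: the function
$b$ is an indefinite integral of $1/a$, where $a>0$, and
\begin{equation}\label{hud}
 \E_\theta (X_i-\theta_i)g(X_i)=\E_\theta\, a(X_i)g'(X_i)
\end{equation}
whenever $g$ is absolutely continuous and $a(X_i)g'(X_i)$ is integrable.
The standard examples are the normal law ($a=1$) and the Gamma law
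($a(x)=x$).

An estimator $\delta$ of $\theta$ is judged by its risk
$\cR(\theta,\delta)=\E_\theta\norm{\delta-\theta}^2$, with the Euclidean
norm. The benchmark is the unbiased estimator $\delta^0=X$ (called the MLE
in \cite{KP}), whose risk is assumed finite.

For normal observations and $d\geq3$, James and Stein \cite{JS} exhibited
an estimator with smaller risk than $\delta^0$. Hudson \cite{Hudson}
carried their result over to the class above by means of
$$
 \delta^H=X-\frac{d-2}{S}\,b(X)\,,\qquad
 b(X)=(b(X_1),\dots,b(X_d))\,,\quad S=\norm{b(X)}^2 .
$$
Pchelintsev \cite{P} showed for conditionally Gaussian models that, on a
compact parameter set, a correction of constant length works already for
$d\geq2$. Kologrivova and Pchelintsev \cite[Theorem 2.1]{KP} obtained the
corresponding theorem for Hudson's class.

The proof in \cite{KP} follows Stein's method \cite{Stein81}, which is also
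the basis of other non-Gaussian extensions such as \cite{FGRS}. It is not
long, but it has three separate parts. Identity \eqref{hud} is applied in
each coordinate to the singular vector field $b(x)/\norm{b(x)}$. The
partial derivatives of this field are computed and summed. Finally, the
bound $\E_\theta S^{-1/2}<\infty$ is imported from \cite{Hudson,P}. For
independent components that bound is deduced from
$\E_\theta S^{-1}<\infty$, which fails for normal observations when $d=2$,
so this dimension needs a further argument.

Our aim is to replace all three parts by one change of variables. The only
preparation is to rewrite \eqref{hud} as a differential equation for the
density of $b(X_i)$. This is the known formula for a Stein kernel
\cite{Stein86,LRS}, and we include its derivation. The change of variables
is borrowed from a standard proof of Hardy's inequality, see
\cite[Lemma 4.1]{PV} and the exposition in \cite{Ioku}. What we contribute
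is the observation that, applied to a density, it gives the risk formula
exactly. No outside result beyond elementary integration theory is used.

Sect.~2 contains the theorem, its proof, and two counterexamples that fix
how the statement in \cite{KP} must be read. Sect.~3 treats particular
distributions, and Sect.~4 gives a numerical check.

\section{Main results}

For $c>0$ consider the estimator of \cite{KP},
\begin{equation}\label{impr}
 \delta^*=X-\frac{c}{\sqrt S}\,b(X)\,,
\end{equation}
and put $\Delta_c(\theta)=\cR(\theta,\delta^*)-\cR(\theta,\delta^0)$.
Since $b$ is strictly increasing, $S>0$ almost surely. We keep the
condition imposed there.

\smallskip
\noindent$\mathbf{C}$: {\it for some $a^*>0$ and all $\theta\in\Theta$ one
has $\E_\theta S^{-1/2}\geq a^*$.}

\begin{thm}\label{Th1}
Assume \eqref{den}, \eqref{hud} and $\mathbf{C}$, and let $d\geq2$. Then

a) $\E_\theta S^{-1/2}<\infty$ and
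$\cR(\theta,\delta^*)=\cR(\theta,\delta^0)+c^2-2c(d-1)\E_\theta S^{-1/2}$;

b) for $0<c<2(d-1)a^*$,
$$
 \sup_{\theta\in\Theta}\Delta_c(\theta)\leq c^2-2c(d-1)a^*<0\,,
$$
so $\delta^*$ dominates $\delta^0$ and is minimax relative to it, that is,
$\sup_\Theta\cR(\theta,\delta^*)\leq\sup_\Theta\cR(\theta,\delta^0)$;

c) this uniform bound is smallest at $c=(d-1)a^*$, where it equals
$-((d-1)a^*)^2$. If $a^*$ is the largest constant for which $\mathbf{C}$
holds, this $c$ is the unique minimizer of $\sup_\Theta\Delta_c(\theta)$.
\end{thm}

{\bf Proof.} Put $Y=b(X)$, so that $\sqrt S=\norm{Y}$. Let $\beta$ be the
inverse of $b$, extended by zero outside $b(J)$ and applied to vectors
coordinatewise. Thus $X=\beta(Y)$.

{\it Step 1. The density.} For $u<v$ the function
$g(x)=\int_u^v\one\{b(x)>y\}\,dy$ is, up to a constant, $b$ truncated at
the levels $u$ and $v$. So $ag'=\one\{u<b<v\}$ a.e., and \eqref{hud} reads
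$$
 \mathbf{P}_\theta(u<Y_i<v)=\int_u^v p_i(y)\,dy\,,\qquad
 p_i(y):=\E_\theta(X_i-\theta_i)\one\{Y_i>y\}\,.
$$
Hence $p_i$ is a density of $Y_i$, and its definition becomes
$p_i(y)=\int_y^\infty(\beta(s)-\theta_i)p_i(s)\,ds$. In particular, $p_i$
is absolutely continuous and
\begin{equation}\label{ode}
 p_i'=-(\beta-\theta_i)p_i\quad\text{a.e.},\qquad p_i(\pm\infty)=0
\end{equation}
(the limits exist, and they vanish because $p_i$ is integrable).

{\it Step 2. The change of scale.} Let $p(y)=\prod_i p_i(y_i)$ be the
density of $Y$, and put
$$
 G(y)=\Bigl\langle\beta(y)-\theta,\frac{y}{\norm y}\Bigr\rangle\,p(y)\,.
$$
If no coordinate of $y$ is zero, \eqref{ode} and the product rule give
\begin{equation}\label{ray}
 \frac{d}{dt}\,p(ty)=-\norm y\,G(ty)\quad\text{for a.e. }t>0\,,\qquad
 \lim_{t\to\infty}p(ty)=0\,.
\end{equation}
Therefore $p(y)/\norm y=\int_1^\infty G(ty)\,dt$. Integrate over $y$ and
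substitute $z=ty$:
\begin{equation}\label{key}
 \E_\theta\frac1{\norm Y}
 =\int_1^\infty\frac{dt}{t^{d}}\int_{\R^d}G(z)\,dz
 =\frac1{d-1}\,\E_\theta\Bigl\langle X-\theta,\frac Y{\norm Y}\Bigr\rangle.
\end{equation}
The double integral converges absolutely, since $d\geq2$ and
$\int|G|\leq\E_\theta\norm{X-\theta}<\infty$. So Fubini's theorem applies
and all terms of \eqref{key} are finite.

{\it Step 3. The risk.} Taking expectations in
$$
 \norm{\delta^*-\theta}^2=\norm{X-\theta}^2+c^2
 -2c\Bigl\langle X-\theta,\frac Y{\norm Y}\Bigr\rangle
$$
and using \eqref{key}, we get a). By a) and $\mathbf{C}$,
$$
 \sup_{\theta\in\Theta}\Delta_c(\theta)\leq c^2-2c(d-1)a^*
 =\bigl(c-(d-1)a^*\bigr)^2-\bigl((d-1)a^*\bigr)^2,
$$
with equality when $a^*=\inf_\Theta\E_\theta S^{-1/2}$. This gives b) and
c). \qed

\medskip
The statement in \cite{KP} does not require independence and does not
define ``minimax''. The next two remarks, which are not needed for the
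proof, show that the wider readings are false.

\begin{rem}[Independence]
The argument of \cite{KP} uses \eqref{hud} for functions of all the
coordinates. That form of the identity already implies independence.
Indeed, apply it to $g(X_i)\one_A$, where $A$ is an event of positive
probability determined by the other coordinates. Then \eqref{hud} holds
conditionally on $A$. By Step~1, the conditional density of $Y_i$ solves
the linear equation \eqref{ode} on the interval $b(J)$. There is only one
solution of integral one, so this density does not depend on $A$.

Assumptions on the marginals alone are not enough. Take $d=2$,
$\Theta=\{0\}$, and jointly normal $X_1,X_2$ with unit variances and
correlation $\rho$. By Fatou's lemma, $a^*:=\E_0\norm X^{-1}\to\infty$ as
$\rho\to1$. But the expansion in Step~3 gives
$\Delta_c(0)\geq c^2-2c\,\E_0\norm X\geq c^2-2\sqrt2\,c$, which is positive
for $c=3$. So both a) and b) fail when $\rho$ is close to $1$.
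\end{rem}

\begin{rem}[Minimaxity]
The comparison with $\delta^0$ in b) is what the argument of \cite{KP}
establishes. Minimaxity among all estimators on $\Theta$ can fail. Let
$X\sim\mathcal N_2(\theta,I_2)$ and $\Theta=\{\norm\theta\leq1/2\}$. The
constant estimator $0$ has maximal risk $1/4$, while for every $c$
$$
 \cR(0,\delta^*)=\E_0(\norm X-c)^2\geq\operatorname{Var}_0\norm X
 =2-\pi/2>1/4\,.
$$
\end{rem}

\section{Examples and corollaries}

In the examples below, \eqref{ode} or \eqref{ray} can be read off from the
density. Step~1 is then unnecessary, and identity \eqref{hud} never has to
be proved. Condition $\mathbf{C}$ comes, as in \cite{KP}, from Jensen's
inequality $\E_\theta S^{-1/2}\geq(\E_\theta S)^{-1/2}$.

\medskip
\textbf{Example 1.} For $X\sim\mathcal N_d(\theta,I_d)$ we have $Y=X$ and
$p_i(y)=(2\pi)^{-1/2}e^{-(y-\theta_i)^2/2}$. Thus \eqref{ode} holds with
$\beta(y)=y$, and $\E_\theta S=\norm\theta^2+d$.

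\begin{cor}\label{normal}
If $d\geq2$ and $\norm\theta\leq\tau$ on $\Theta$, the conclusions of
Theorem~\ref{Th1} hold for normal observations with
$a^*=(\tau^2+d)^{-1/2}$.
\end{cor}

\textbf{Example 2.} For independent $X_i\sim Gamma(\theta_i,1)$ we have
$Y_i=\ln X_i$ and $p_i(y)=\exp\{\theta_iy-e^y\}/\Gamma(\theta_i)$. Thus
\eqref{ode} holds with $\beta(y)=e^y$. Differentiating Euler's integral
twice gives $\E_\theta Y_i^2=\Gamma''(\theta_i)/\Gamma(\theta_i)$.

\begin{cor}
If $d\geq2$ and $\Theta\subset[\mu_1,\mu_2]^d$ with $\mu_1>0$, the
conclusions of Theorem~\ref{Th1} hold for Gamma observations with
$a^*=(md)^{-1/2}$, where $m=\max_{[\mu_1,\mu_2]}\Gamma''/\Gamma$.
\end{cor}

\textbf{Example 3.} Independence entered the proof only through
\eqref{ray}, so some dependent models are covered as well. Let
$X\sim\mathcal N_d(\theta,V)$ with a known positive definite matrix $V$.
We shrink along $Y=V^{-1}X$, a direction familiar from \cite{Berger}. The
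density of $Y$ satisfies $\nabla p(y)=-(Vy-\theta)p(y)$. Hence \eqref{ray}
holds with $\beta(y)=Vy$, and the rest of the proof is unchanged.

\begin{cor}
For $d\geq2$, the conclusions of Theorem~\ref{Th1} hold for the estimator
$X-cV^{-1}X/\norm{V^{-1}X}$, with $S=\norm{V^{-1}X}^2$ and
$$
 a^*=\Bigl(\sup_{\theta\in\Theta}\norm{V^{-1}\theta}^2
 +\operatorname{tr}V^{-1}\Bigr)^{-1/2}.
$$
\end{cor}

\section{Numerical check}

Take $\theta=0$ and $\tau=0$ in Corollary~\ref{normal}, so that the optimal
constant is $c=(d-1)/\sqrt d$. Now $S$ has the chi-squared law with $d$
degrees of freedom, and a) becomes
$$
 \cR(0,\delta^*)=d+\frac{(d-1)^2}{d}
 -(d-1)^2\sqrt{\frac2d}\;\frac{\Gamma((d-1)/2)}{\Gamma(d/2)}\,.
$$
Table~\ref{tab} compares the resulting risk ratios with the simulated ones
reported in \cite[Table 1, case B]{KP}. They agree to within $3\%$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
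\hline
$d$ & 2 & 10 & 50 & 100 & 500\\
\hline\hline
Formula a) & 2.75 & 18.39 & 98.28 & 198.27 & 998.25\\
\hline
Simulation in \cite{KP} & 2.78 & 18.26 & 97.84 & 193.35 & 974.16\\
\hline
\end{tabular}
\smallskip
\caption{The ratio $\cR(0,\delta^0)/\cR(0,\delta^*)$ for normal
observations}
\label{tab}
\end{table}

\section{Conclusion}

The risk formula for the estimator \eqref{impr} follows from the way
Lebesgue measure scales. The factor $d-1$, the restriction $d\geq2$ and the
finiteness of $\E_\theta S^{-1/2}$ all come from the single integral
$\int_1^\infty t^{-d}\,dt$.

\begin{thebibliography}{99}

\bibitem{Berger} Berger, J.O. Admissible minimax estimation of a
multivariate normal mean with arbitrary quadratic loss,
\emph{Ann. Statist.}, V.4, 1976, pp.223--226.

\bibitem{FGRS} Fathi, M., Goldstein, L., Reinert, G., Saumard, A. Relaxing
the Gaussian assumption in shrinkage and SURE in high dimension,
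arXiv:2004.01378.

\bibitem{Hudson} Hudson, H.M. A natural identity for exponential families
with applications in multiparameter estimation, \emph{Ann. Statist.}, V.6,
1978, pp.473--484.

\bibitem{Ioku} Ioku, N. Hardy type inequalities with scale invariance in
limiting cases, \emph{RIMS K\^oky\^uroku}, V.1837, 2013, pp.132--141
(in Japanese).

\bibitem{JS} James, W., Stein, C. Estimation with quadratic loss,
\emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, V.1, 1961,
pp.361--379.

\bibitem{KP} Kologrivova, S.B., Pchelintsev, E.A. Improved parameter
estimation for a family of exponential distributions, arXiv:2308.02641,
2023.

\bibitem{LRS} Ley, C., Reinert, G., Swan, Y. Stein's method for comparison
of univariate distributions, \emph{Probab. Surveys}, V.14, 2017, pp.1--52.

\bibitem{P} Pchelintsev, E.A. Improved estimation in a non-Gaussian
parametric regression, \emph{Stat. Inference Stoch. Process.}, V.16, 2013,
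pp.15--28.

\bibitem{PV} Peral, I., V\'azquez, J.L. On the stability or instability of
the singular solution of the semilinear heat equation with exponential
reaction term, \emph{Arch. Rational Mech. Anal.}, V.129, 1995, pp.201--224.

\bibitem{Stein81} Stein, C. Estimation of the mean of a multivariate normal
distribution, \emph{Ann. Statist.}, V.9, 1981, pp.1135--1151.

\bibitem{Stein86} Stein, C. \emph{Approximate Computation of Expectations},
Institute of Mathematical Statistics, Hayward, 1986.

\end{thebibliography}
\end{document}
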